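# A SHORT PROOF OF SCHMETTERER'S ALTERNATIVE FOR THE ROBBINS-MONRO PROCESS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note gives a short proof of the principal convergence theorem which Schmetterer contributed to his survey [1], namely theorem 3 there, together with its corollary 1. His hypotheses are unchanged. The other results of the survey are not treated.

The Robbins-Monro (RM) process [2] seeks the point $\vartheta$ at which a function $M$ crosses a level $\alpha$, when $M$ can be observed only with error. Suppose that $M$ is measurable and locally bounded, and that it stays away from $\alpha$, on the proper side, on compact sets not containing $\vartheta$. Suppose also that the errors have bounded variance and that the step sizes are square summable but not summable. Schmetterer showed that the process can then fail to converge to $\vartheta$ only by oscillating between $-\infty$ and $+\infty$ with no finite limit point. He also showed that a linear bound on $M$ from one side excludes this. Following Blum [3], he starts from the convergence of a martingale series and eliminates the other configurations of limit points one by one.

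The shortest proofs in this subject known to me are of two kinds. Derman and Sacks [4] prove Dvoretzky's theorem [5] from the convergence of a martingale series and a lemma on numerical sequences; their proof was chosen for its brevity in the formalization [6]. Gladyshev [7] and Robbins and Siegmund [8] apply the supermartingale convergence theorem to a modification of the squared error. For the RM process both methods, in their usual form, need a two-sided linear bound on $M$, so they do not give Schmetterer's theorem as they stand. Growth conditions have been removed by localization, for instance by Lelong [9] for a truncated process and by Patel, Zhang, and Tian [10] for stochastic gradient descent. There the localization is a further argument on top of a martingale convergence theorem.

The proof below uses no martingale convergence theorem and no maximal inequality. It adds up the increments of the squared error during its upcrossings of an interval, and takes one expectation. Both ingredients are old. The expansion of the squared error goes back to [2]. Counting upcrossings is Doob's method [11], which I use in the form of a gambling strategy as in [12, chapter 11]; Neri and Powell [13] use crossing inequalities to make the theorem of [8] quantitative. What I have not seen elsewhere is the application of the count directly to the RM recursion, where it does three things at once:

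- It bounds the number of oscillations.
- It bounds the accumulated drift.
- It localizes the process, because an upcrossing in progress lies below its upper level.

Throughout, $y(x)$ is for each real $x$ a random variable with expectation $M(x)$. The abbreviation a.s. means "with probability 1." Apart from elementary properties of conditional expectation, the proofs of theorem 1 and corollary 1 use only monotone convergence and Fatou's lemma.

## 2. Convergence theorems

2.1. *The alternative.* Let $a_n$ be positive numbers and let $x_1$ be any real random variable; no moments of $x_1$ are assumed. The RM process is

$$x_{n+1}=x_n+a_n(\alpha-y_n),\qquad n\ge1, \tag{1}$$

where, conditionally on $x_1,\dots,x_n$, the observation $y_n$ is distributed as $y(x_n)$.

THEOREM 1 (Schmetterer). *Let $M$ be Borel-measurable and locally bounded. Assume that for some $\vartheta$ and all $0<\delta\le N<\infty$*

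$$\inf_{\delta\le\vartheta-x\le N}[\alpha-M(x)]>0,\qquad \inf_{\delta\le x-\vartheta\le N}[M(x)-\alpha]>0, \tag{2}$$

*that for some constant $C_1$*

$$E\{[y(x)-M(x)]^2\}\le C_1\qquad\text{for all }x, \tag{3}$$

*and that*

$$\sum a_n=\infty,\qquad \sum a_n^2<\infty. \tag{4}$$

*Then almost every path satisfies either $x_n\to\vartheta$ or*

$$|x_n|\to\infty,\qquad \liminf x_n=-\infty,\qquad \limsup x_n=+\infty. \tag{5}$$

In particular, if convergence to $\vartheta$ does not have probability 1, then (5) has positive probability. This is the form stated in [1].

By translation we may take $\alpha=\vartheta=0$. Write $E_n$ for expectation given $x_1,\dots,x_n$, and put $v_n=a_n[M(x_n)-y_n]$. Then

$$x_{n+1}=x_n-a_nM(x_n)+v_n,\qquad E_n v_n=0,\qquad E_n v_n^2\le C_1a_n^2. \tag{6}$$

By (2), the function $h(x)=xM(x)$ is nonnegative and has a positive infimum on each set $\delta\le|x|\le N$.

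For $K>0$ define a switch by $I_0=0$ and

$$I_n=\begin{cases}1&\text{if }|x_n|\le K,\\ 0&\text{if }|x_n|>2K,\\ I_{n-1}&\text{otherwise.}\end{cases} \tag{7}$$

Thus $I_n$ is determined by $x_1,\dots,x_n$, and $I_n=1$ implies $|x_n|\le2K$. Let $U$ be the number of $n$ with $I_n=1$ and $I_{n+1}=0$.

LEMMA. *For every $K>0$, both $U$ and $\sum a_nI_nh(x_n)$ are a.s. finite.*

To prove this, let $B=C_1+\sup_{|x|\le2K}M(x)^2$. Square (6), multiply by $I_n$, and take expectations. Since $I_nx_n$ and $I_nM(x_n)$ are bounded, all terms are integrable, and we obtain

$$E[I_n(x_{n+1}^2-x_n^2)]\le Ba_n^2-2a_nE[I_nh(x_n)]. \tag{8}$$

Now fix $p$, and let $U_p$ be the number of $n\le p$ counted in $U$. The indices $n\le p$ with $I_n=1$ form maximal runs $r,\dots,s$. Over such a run the increments $x_{n+1}^2-x_n^2$ add up to $x_{s+1}^2-x_r^2$, and $|x_r|\le K$ because the switch is turned on at $r$. Exactly $U_p$ runs have $I_{s+1}=0$, and for these $|x_{s+1}|>2K$. There is at most one other run, ending at $p$, and it contributes at least $-K^2$. Hence

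$$\sum_{n\le p}I_n(x_{n+1}^2-x_n^2)\ge3K^2U_p-K^2. \tag{9}$$

Take expectations in (9), insert (8), and let $p\to\infty$. Monotone convergence gives

$$3K^2E(U)+2E\Big[\sum a_nI_nh(x_n)\Big]\le K^2+B\sum a_n^2<\infty, \tag{10}$$

which proves the lemma. The theorem now follows in two steps.

(a) *A.s., either $x_n\to0$ or $|x_n|\to\infty$.* Fix a path on which the lemma holds for all rational $K>0$, and suppose that $\liminf|x_n|<\infty$. Take any rational $K>\liminf|x_n|$. Then $I_n=1$ infinitely often, and since $U<\infty$, we have $I_n=1$ for all large $n$. Therefore

$$\limsup|x_n|\le2K,\qquad \sum a_nh(x_n)<\infty. \tag{11}$$

As $\sum a_n=\infty$, this forces $\liminf h(x_n)=0$, and so $\liminf|x_n|=0$. But then (11) holds for every rational $K>0$, and $x_n\to0$.

(b) *A.s., $x_n$ tends neither to $+\infty$ nor to $-\infty$.* By (6), $v_j$ is determined by $x_j$ and $x_{j+1}$, so the $v_j$ are orthogonal. Hence $S_n=v_1+\dots+v_n$ satisfies $E(S_n^2)\le C_1\sum a_j^2$, and Fatou's lemma gives $\liminf S_n^2<\infty$ a.s. If $x_n\to+\infty$, then $M(x_n)>0$ for large $n$, so that $x_{n+1}-x_n\le v_n$ for large $n$, and $S_n\to+\infty$. This has probability 0. The case $x_n\to-\infty$ is symmetric.

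A sequence with $|x_n|\to\infty$ which tends neither to $+\infty$ nor to $-\infty$ satisfies (5). Theorem 1 is proved.

2.2. *The one-sided growth condition.*

COROLLARY 1 (Schmetterer). *Assume, in addition to the hypotheses of theorem 1, that for some real constants $g_1,g_2$ one of the inequalities*

$$M(x)\ge g_1|x|+g_2,\qquad M(x)\le g_1|x|+g_2 \tag{12}$$

*holds for all $x$. Then $x_n\to\vartheta$ a.s.*

Again take $\alpha=\vartheta=0$, which changes only the constants. Passing to $-x_n$, $-y_n$, and $-M(-x)$ interchanges the two cases, so assume the first. Then there is a $C_2>0$ with $M(x)\ge C_2x$ for $x\le-1$. Since $E\sum v_n^2<\infty$, we have $v_n\to0$ a.s.

Consider a path on which $v_n\to0$ and (5) holds. From some index on, $|x_n|>1$, $v_n\le1$, and $C_2a_n\le1$. Beyond that index, $x_n<-1$ implies

$$x_{n+1}\le(1-C_2a_n)x_n+v_n\le1, \tag{13}$$

and hence $x_{n+1}<-1$. So the path cannot return from negative to positive values, contrary to (5). This proves the corollary.

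Without (12) the oscillation does occur, as Dvoretzky [5] observed. For example, take $y(x)=M(x)=x^3$, $\alpha=0$, $a_n=1/n$, and $x_1=2$. If $x_n^2\ge3n$, then $x_{n+1}/x_n=1-x_n^2/n\le-2$, and so $x_{n+1}^2\ge3(n+1)$. Thus (5) holds.

2.3. *A variant.* For comparison with [7] and [8], suppose that one is willing to quote Doob's theorem that a nonnegative supermartingale converges a.s. to a finite limit [11]. The lemma and (a) can then be replaced by the familiar device of truncation. With $B$ as above, put

$$Z_n=\min(x_n^2,K^2)+2\sum_{j<n}a_jh(x_j)1_{\{|x_j|\le K\}}+B\sum_{j\ge n}a_j^2. \tag{14}$$

Then $E_nZ_{n+1}\le Z_n$. For $|x_n|\le K$ this follows by squaring (6), and for $|x_n|>K$ the first term cannot increase. Hence, a.s. for every integer $K\ge1$, the middle sum stays bounded and $\min(x_n^2,K^2)$ converges. So $|x_n|$ has a limit in $[0,\infty]$. A finite positive limit would make the middle sum diverge for large $K$, and (a) follows.

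## 3. Extension to Hilbert space

The order of the real line and the global character of (3) were needed only in (b) and in the corollary. The lemma and (a) therefore prove the following statement as well. Conclusions of this type for gradient methods in finite dimension are found in [10].

THEOREM 2. *Let the process (1) take values in a separable real Hilbert space, with $M$ Borel-measurable and $E\|y(x)\|^2$ bounded on bounded sets. Assume (4), and that for some $\vartheta$ and all $0<\delta\le N<\infty$*

$$\inf_{\delta\le\|x-\vartheta\|\le N}\langle x-\vartheta,\,M(x)-\alpha\rangle>0. \tag{15}$$

*Then a.s. either $\|x_n-\vartheta\|\to0$ or $\|x_n\|\to\infty$.*

Translate so that $\alpha=\vartheta=0$, and put $h(x)=\langle x,M(x)\rangle$ and $B=\sup_{\|x\|\le2K}E\|y(x)\|^2$. The identity

$$\|x_{n+1}\|^2-\|x_n\|^2=-2a_n\langle x_n,y_n\rangle+a_n^2\|y_n\|^2 \tag{16}$$

gives (8), with norms in place of absolute values. The rest of the proof of the lemma, and step (a), apply without further change.
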